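# The Price of Double Robustness for Uniform Estimation of a Regression Curve with Missing Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a regression curve when a bounded outcome is missing at random given a scalar covariate and auxiliary variables, and the curve lies in a Hölder class of known order and radius. Smoothing the fitted values of a correct outcome model is more accurate than augmented inverse probability weighted (AIPW) smoothing, but it is not robust. We ask whether one estimator can have both advantages. Our criterion is the first-order worst-case uniform error on an interior interval, locally around a law at which both working models hold. We determine exactly which pairs of error bounds can be attained together under the outcome model and the selection model. Both minimax constants are attainable if and only if, at every point, the fitted values account for at least a threshold fraction of the AIPW variance. The threshold is about 0.019 for Lipschitz curves and 0.009 for curves with bounded second derivative, and it is below 0.073 for every smoothness order. We also find the exact trade-off for estimators that use only the data within a given distance of the target point. For kernel-type estimators, any gain over the AIPW constant under the outcome model costs an equal amount under the selection model. Any polynomially wider window permits a gain at no cost.

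**Key Words:** Adaptive estimation; Auxiliary variables; Double robustness; Exact minimax constant; Kernel smoothing; Missing at random.

## 1 INTRODUCTION

Wang, Rotnitzky and Lin (2010) estimated a nonparametric regression of $Y$ on $Z$ when $Y$ is missing at random given $Z$ and auxiliary variables $U$. Their AIPW kernel estimator, which builds on Robins, Rotnitzky and Zhao (1994), uses parametric working models for the selection probability and for $E(Y|Z,U)$. It is consistent if either model holds. If both hold, it has the smallest variance in the AIPW class. They left open whether it remains optimal in a larger class.

Their setting has an unusual feature. The outcome model is parametric, yet the target stays nonparametric, because the law of $U$ given $Z$ is unrestricted. An analyst who trusts that model can simply smooth its fitted values. The parameters converge faster than the curve, so this imputation estimator carries none of the residual noise in $Y$. It has the same rate as AIPW and a smaller constant. For a scalar mean, a similar gap is the familiar price of double robustness (Tan 2007). We ask whether the price must be paid for a curve.

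For uniform error, it often need not be. Let $A$ and $B<A$ be the local minimax constants under the selection model and the outcome model. Under the conditions of Sections 2 and 4, we show that one estimator can guarantee errors $a$ and $b$ under the two models exactly when
$$a\ge A,\qquad b\ge B,\qquad a+b\ge 2C_\kappa .$$
The constant $C_\kappa$ is explicit, and $\kappa\in[0,1]$ measures how far from the target point the estimator may look. For kernel-type estimators $C_0=A$, so AIPW with the best kernel and bandwidth cannot be improved without loss. For unrestricted estimators, the third inequality is redundant unless the auxiliaries are very weak. This answers the question of Wang et al. for uniform error.

Earlier work on double-robust curve estimation has other aims. Lee, Okui and Whang (2017) derived uniform inference for AIPW smoothers with parametric working models. Kennedy (2023), Kennedy et al. (2024) and Liu and Neykov (2026) studied rates for conditional treatment effects. Efromovich (2011) obtained sharp integrated risk with responses missing at random, and Zhou (2026) obtained rates for regression assisted by a possibly biased predictor.

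The closest questions concern a scalar parameter. Hodges and Lehmann (1952), Bickel (1984) and Armstrong, Kline and Sun (2024) studied the trade-off between a restricted and an unrestricted model, and there a gain under the first raises the maximum risk under the second. Cai and Low (2005) treated adaptation for linear functionals. With complete data, exact uniform constants are due to Korostelev (1993), Donoho (1994) and, for random designs, Gaïffas (2007). Tsybakov (1998) showed that adapting to smoothness costs a constant in uniform loss. We are not aware of an earlier exact trade-off between the two halves of a double-robust model.

We borrow four tools. The kernel comes from optimal recovery (Donoho 1994). The clipping step is limited translation (Efron and Morris 1971). Sharpening an accuracy statement after a test accepts is an idea of Lepski (1999). The exponents in our test and lower bound are those of sparse mixture detection (Ingster 1997; Donoho and Jin 2004).

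## 2 THE NONPARAMETRIC MODEL AND TWO BENCHMARKS

We observe $n$ independent copies of $(Z,U,R,RY)$, where $R$ indicates that $Y$ is recorded. Missingness at random (MAR) means that $\Pr(R=1|Z,U,Y)=\pi(Z,U)$. Write $\delta(Z,U)=E(Y|Z,U)$. The target is $\theta(z)=E(Y|Z=z)$ on a fixed nondegenerate compact interval $J\subset(0,1)$.

Fix $s,L>0$, and let $\ell$ be the largest integer strictly below $s$. The class $\Sigma(s,L)$ consists of the functions with $|\theta^{(\ell)}(z)-\theta^{(\ell)}(z')|\le L|z-z'|^{s-\ell}$. Put
$$q=\frac{2s}{2s+1},\quad M=n^{1/(2s+1)},\quad h_n=\Big(\frac{\log n}{n}\Big)^{1/(2s+1)},\quad \psi_n=h_n^s,\quad \lambda=\lceil\log n\rceil .$$

Let $\hat\delta,\hat\pi$ be the fitted working models and $\tilde\delta,\tilde\pi$ their nonrandom approximations. The AIPW pseudo-outcome is $T_1+T_2$, where
$$T_1=\tilde\delta(Z,U),\qquad T_2=R\{Y-\tilde\delta(Z,U)\}/\tilde\pi(Z,U).$$
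Their fitted versions are $\hat T_1,\hat T_2$. Define the functions of $z$
$$v_1=E\{(T_1-\theta)^2|Z=z\},\quad v_2=E(T_2^2|Z=z),\quad v_{12}=E\{(T_1-\theta)T_2|Z=z\},$$
and let $W=v_1+2v_{12}+v_2$ and $\sigma_j=v_j^{1/2}$.

The law may vary with $n$, so our results are uniform. We call a sequence of laws *regular* if the following hold for some constant $c$.

I) MAR holds, $|Y|\le c$, $Z$ has a density $f$ on $[0,1]$, and $\theta\in\Sigma(s,L)$.

II) $|\tilde\delta|\le c$, $\tilde\pi\ge1/c$, and $\sup|\hat\delta-\tilde\delta|+\sup|\hat\pi-\tilde\pi|=o_p(\psi_n/\log n)$. Either $\tilde\pi=\pi$ (the *selection model holds*) or $\tilde\delta=\delta$ (the *outcome model holds*).

III) $f,v_1,v_2,W$ lie in $[1/c,c]$. The oscillations of $f,v_1,v_2,v_{12}$ over intervals of vanishing length tend to zero uniformly.

Root-$n$ consistent parametric fits meet the rate in II). We assume no smoothness of the imputation bias $E(T_2|Z)$. Under either model, $E(T_1+T_2|Z)=\theta(Z)$ and $W=\mathrm{var}(T_1+T_2|Z)$. Under the outcome model, $E(T_2|Z,U)=0$ and $v_{12}=0$. When both hold, $W=v_1+v_2$ is the variance factor of the optimal estimator of Wang et al. We write
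$$\gamma=v_1/(v_1+v_2).$$

We use these facts from optimal recovery (Donoho 1994; Leonov 1997, 1999; see Gaïffas 2007). Among functions in $\Sigma(s,1)$ on the real line with value 1 at zero, one function $\varphi$ has the smallest $L_2$ norm. It is even and is supported on a bounded interval $[-t_0,t_0]$. The kernel $K=\varphi/\int\varphi$ satisfies
$$\|K\|_2=q/\|\varphi\|_2,\qquad \Big|\int Kg-g(0)\Big|\le1-q\quad\text{for all }g\in\Sigma(s,1). \tag{1}$$
For $s\le1$, $\varphi(t)=(1-|t|^s)_+$. For a variance $v$, define a bandwidth constant and an error constant by
$$H(v,z)=\Big\{\frac{2v}{(2s+1)L^2\|\varphi\|_2^2f(z)}\Big\}^{1/(2s+1)},\qquad \Gamma(v,z)=L\,H(v,z)^s .$$
Thus $\Gamma$ is proportional to $v^{q/2}$. The benchmarks for AIPW and for imputation are
$$A(z)=\Gamma\{W(z),z\},\qquad B(z)=\Gamma\{v_1(z),z\}.$$

## 3 THE SCREENED AND CLIPPED KERNEL ESTIMATOR

For $\kappa\in[0,1]$ and $\rho\ge0$, let
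$$w_\kappa(\rho)=\{1-\kappa+(\sqrt\kappa-\rho)_+^2\}^{1/2}.$$
This function is convex, nonincreasing and 1-Lipschitz, and $w_\kappa(0)=1$. With $|x|$ the Euclidean norm on $\mathbb R^2$, define
$$D_\kappa=\max\{\sigma_1x_1+\sigma_2x_2:\ |x|\le1+w_\kappa(|x_2|)\},\qquad V_\kappa=D_\kappa^2/4,\qquad C_\kappa(z)=\Gamma\{V_\kappa(z),z\}. \tag{2}$$
Note that $v_1\le V_\kappa\le v_1+v_2$.

Informally, the construction rests on a counting argument. There are about $M$ separate kernel windows. Measure noise in units of $(2\log M)^{1/2}$ standard errors, so that its maximum over $M^{w^2}$ windows is about $w$. Group the windows into blocks of $M^\kappa$. A test on the residuals detects an imputation bias of size $\rho$ if it occurs in more than $M^{(\sqrt\kappa-\rho)_+^2}$ windows of a block. Undetected bias of that size therefore occupies at most $M^{w_\kappa(\rho)^2}$ windows in all, and in those windows the noise is at most $w_\kappa(\rho)$. After the test accepts, large bias and large noise cannot occur in the same place.

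Fix a tolerance $\varepsilon\in(0,1/2)$ and a bounded function $d(z)\ge0$. The latter is the extra error that we are willing to accept under the selection model; the main case is $d=0$.

*Step 1: local moments.* Let $\hat f(z)=\#\{i:|Z_i-z|\le h_n\}/(2nh_n)$, and let $\bar\theta(z)$ be the average of $\hat T_1+\hat T_2$ over this window. Estimate $v_1,v_2,v_{12}$ by the window averages of $(\hat T_1-\bar\theta)^2$, $\hat T_2^2$ and $(\hat T_1-\bar\theta)\hat T_2$. Hats on other quantities denote the resulting plug-in estimates.

*Step 2: smoothing.* With $t_i=(Z_i-z)/h$, let
$$S_{z,h}(\hat T)=\sum_i\omega_i\hat T_i,\qquad \omega_i=\frac{\{K(t_i)+p(t_i)\}I(|t_i|\le t_0)}{nh\hat f(z)} .$$
Here $p$ is the polynomial of degree at most $\ell$ for which $\sum_i\omega_it_i^m=I(m=0)$, $0\le m\le\ell$. Let $\hat h(v)$ be $\hat H(v,z)h_n$ rounded up to a multiple of $h_n/\lambda$. The AIPW and imputation estimators are
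$$\hat\theta_A(z)=S_{z,\hat h(\hat W)}(\hat T_1+\hat T_2),\qquad \hat\theta_B(z)=S_{z,\hat h(\hat v_1)}(\hat T_1).$$

*Step 3: screening.* Let $\mathcal G$ be the grid of pairs $g=(z_g,h)$ in which $z_g\in J$ and $h\in(0,\lambda h_n]$ are multiples of $h_n/\lambda$. Put
$$K_g(Z)=K\{(Z-z_g)/h\},\quad N_g=\|K\|_2\{2nhf(z_g)\log M\}^{1/2},\quad \hat u_g=\frac{\sum_iK_g(Z_i)\hat T_{2i}}{\hat N_g\hat\sigma_2(z_g)} .$$
Divide $\mathcal G$ into blocks by cutting $[0,1]$ into intervals of length $M^{\kappa-1}$. *Reject* a block if more than $\exp(\sqrt\lambda)$ of its points have $|\hat u_g|>\sqrt\kappa+\varepsilon^2/4$. Let $z'$ be the grid location nearest to $z$. *Accept* $z$ if the block of $z'$ is not rejected and $|\hat v_{12}(z)|\le1/\lambda$.

*Step 4: correction.* For real $u$, define the compact set
$$F(u)=\{x\in\mathbb R^2:\ |x|\le w_\kappa(|u-x_2|)+\varepsilon\},$$
which contains the origin. Take $g=(z',\hat h(\hat V_\kappa))$. Let $\hat m(z)$ be the midpoint between the minimum and maximum of $\hat\sigma_1x_1+\hat\sigma_2x_2$ over $F(\hat u_g)$. Set
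$$\hat\theta_C(z)=S_{z,\hat h(\hat V_\kappa)}(\hat T_1+\hat T_2)-q\psi_n\hat C_\kappa\hat V_\kappa^{-1/2}\,\hat m(z).$$

*Step 5: clipping.* If $z$ is not accepted, let $\hat\theta(z)=\hat\theta_A(z)$. Otherwise let $\hat\theta(z)$ be the point nearest to $\hat\theta_B(z)$ in the interval
$$\hat\theta_C(z)\pm\psi_n\{\hat A(z)+d(z)-\hat C_\kappa(z)\}_+ .$$

These steps are well defined with probability tending to one. Otherwise the estimator may be set to zero.

## 4 ASYMPTOTIC PROPERTIES

### 4.1 Error bounds for the proposed estimator

**THEOREM 1** *Along any regular sequence, with probability tending to one,*
$$|\hat\theta(z)-\theta(z)|\le\psi_n(A+d+3\varepsilon A)(z)\quad\text{for all }z\in J .$$
*If the outcome model holds, then also, with probability tending to one,*
$$|\hat\theta(z)-\theta(z)|\le\psi_n\{\max(B,\,2C_\kappa-A-d)+3\varepsilon A\}(z)\quad\text{for all }z\in J .$$

The proof is in Appendix A.2. With $d=0$, the first bound is the AIPW guarantee, up to the arbitrary tolerance. It holds however the outcome model fails, including failures at the edge of detectability. The second bound does not require a correct selection model.

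### 4.2 The exact trade-off

Fix a law $P_0$ that satisfies I), with functions $\theta_0$, $\delta_0$ and $\pi_0\ge1/c$. Suppose that $f,v_1,v_2$, computed with $(\tilde\delta,\tilde\pi)=(\delta_0,\pi_0)$, are continuous and positive on $[0,1]$. From now on $A,B,C_\kappa,\gamma$ refer to $P_0$.

Let $\mathcal S$ be the set of sequences $P_n$ of laws of $(Z,U,Y,R)$ that satisfy I), have the same $f$ and $\pi_0$ as $P_0$, and have $dP_n/dP_0\to1$ uniformly. Let $\mathcal O\subset\mathcal S$ contain those for which also $E(Y|Z,U)=\delta_0$. For any working models that contain $\pi_0$ and $\delta_0$, the selection model is correct along $\mathcal S$ and the outcome model is correct along $\mathcal O$.

An estimator has *reach* $\kappa$ if its value at $z$ depends only on $Z_1,\dots,Z_n$ and on the observations with $|Z_i-z|\le\Delta_n$, where $\Delta_n=M^{\kappa-1+o(1)}$. It may use knowledge of $P_0$, and hence of $\delta_0$ and $\pi_0$. Reach 1 is no restriction. Reach 0 covers all rules, linear or not, with windows of width $h_nn^{o(1)}$. In particular, it covers IPW and AIPW kernel estimators with such bandwidths and given working functions.

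A pair $(a,b)$ of continuous functions on $J$ is *attainable with reach $\kappa$* if, for each $\epsilon>0$, some estimator $\check\theta$ of that reach satisfies
$$\begin{aligned}
P_n\{|\check\theta-\theta|\le(a+\epsilon)\psi_n\text{ on }J\}&\to1\quad\text{along every sequence in }\mathcal S,\\
P_n\{|\check\theta-\theta|\le(b+\epsilon)\psi_n\text{ on }J\}&\to1\quad\text{along every sequence in }\mathcal O.
\end{aligned}\tag{3}$$

**THEOREM 2** *Under these conditions on $P_0$, the pair $(a,b)$ is attainable with reach $\kappa$ if and only if*
$$a\ge A,\qquad b\ge B,\qquad a+b\ge2C_\kappa\qquad\text{throughout }J. \tag{4}$$
*If (4) fails and $\epsilon$ is small, every estimator of reach $\kappa$ violates one of the error bounds in (3), along some sequence, with probability whose upper limit is at least $1/2$.*

The proof is in Appendices A.3 and A.4. The lower bound grants knowledge of $P_0$, but attaining it does not require that knowledge. By Theorem 1, fitted models give the same limits provided that II) holds with $\tilde\pi=\pi_0$, with $\tilde\delta\to\delta_0$ uniformly, and with $\tilde\delta=\delta_0$ along $\mathcal O$.

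### 4.3 When double robustness is free

**COROLLARY 1** *For unrestricted estimators in the setting of Theorem 2,*
$$C_1=A\{4(1-\gamma)\}^{-q/2}\ \text{ if }\gamma\le1/2,\qquad C_1=B\ \text{ if }\gamma\ge1/2 .$$
*The pair $(A,B)$ is attainable if and only if $\gamma(z)\ge\gamma_s$ for all $z\in J$, where $\gamma_s$ is the unique root in $(0,1/2)$ of*
$$1+\gamma^{q/2}=2\{4(1-\gamma)\}^{-q/2}. \tag{5}$$
*For every $s>0$ we have $\gamma_s<0.073$. Whatever the value of $\gamma$, the pair $(2^{1/(2s+1)}A,\,B)$ is attainable.*

Above the threshold, a single estimator is thus as accurate, in the first-order worst case, as an analyst who is told whether the outcome model holds. The next corollary shows that distant data are needed for this.

**COROLLARY 2** *In the setting of Theorem 2, $C_0=A$, and for $\kappa>0$,*
$$A\Big(\frac{1+\sqrt{1-\kappa}}2\Big)^q\le C_\kappa<A .$$
*Hence a pair $(A,b)$ with $b<A$ is attainable if and only if $\kappa>0$.*

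Both corollaries are proved in Appendix A.5.

## 5 NUMERICAL VALUES

Solving (5) gives $\gamma_{1/2}\approx0.033$, $\gamma_1\approx0.019$ and $\gamma_2\approx0.009$. Table 1 evaluates the trade-off for $s=2$.

*Table 1: Asymptotic error constants for $s=2$, relative to the AIPW constant $A$.*

| $\gamma$ | $B$ | Best $b$ with $a=A$, reach 1 | Best $a$ with $b=B$, reach 1 | Best $a$ with $b=B$, reach 0 |
|---|---|---|---|---|
| 0.001 | 0.063 | 0.149 | 1.086 | 1.937 |
| 0.005 | 0.120 | 0.151 | 1.031 | 1.880 |
| 0.05 | 0.302 | 0.302 | 1 | 1.698 |
| 0.2 | 0.525 | 0.525 | 1 | 1.475 |
| 0.5 | 0.758 | 0.758 | 1 | 1.242 |

As an example, consider a two-stage study that measures $Y$ on a random half of the subjects, and suppose that $U$ explains one third of $\mathrm{var}(Y|Z)$. Then $\gamma=0.2$. Under the outcome model, AIPW needs asymptotically five times as many subjects to match the guarantee of $\hat\theta$ with $\kappa=1$. Under the selection model the two guarantees agree. For $s=2$, Corollary 2 shows that the pair $(A,B)$ requires a reach above 0.81.

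## 6 DISCUSSION

We have found the exact uniform-error cost of protecting an outcome model with a selection model. The cost is zero unless the auxiliaries are very weak, but kernel-type estimators always pay it. There is no conflict with the pointwise variance results of Wang et al. Our gain comes from the fact that uniform error is governed by the worst of many windows.

The results are first-order and converge slowly. The tuning in Section 3 was chosen for the proofs, and we make no claim about finite samples. We assumed a bounded outcome, an identity link and known $(s,L)$. The lower bound is local to laws at which both models hold; under a fixed misspecification, $A$ is the AIPW guarantee and need not be minimax. A finite-sample calibration of the screening step would be a useful next development.

## References

Armstrong, T. B., Kline, P., and Sun, L. (2024), "Adapting to Misspecification," arXiv:2305.14265.

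Bickel, P. J. (1984), "Parametric Robustness: Small Biases Can Be Worthwhile," *Annals of Statistics*, 12, 864–879.

Cai, T. T. and Low, M. G. (2005), "On Adaptive Estimation of Linear Functionals," *Annals of Statistics*, 33, 2311–2343.

Dembo, A. and Zeitouni, O. (1998), *Large Deviations Techniques and Applications*, 2nd ed., Springer.

Donoho, D. L. (1994), "Asymptotic Minimax Risk for Sup-Norm Loss: Solution via Optimal Recovery," *Probability Theory and Related Fields*, 99, 145–170.

Donoho, D. L. and Jin, J. (2004), "Higher Criticism for Detecting Sparse Heterogeneous Mixtures," *Annals of Statistics*, 32, 962–994.

Efromovich, S. (2011), "Nonparametric Regression with Responses Missing at Random," *Journal of Statistical Planning and Inference*, 141, 3744–3752.

Efron, B. and Morris, C. (1971), "Limiting the Risk of Bayes and Empirical Bayes Estimators, Part I," *Journal of the American Statistical Association*, 66, 807–815.

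Gaïffas, S. (2007), "Sharp Estimation in Sup Norm with Random Design," *Statistics and Probability Letters*, 77, 782–794; longer version, arXiv:math/0509634.

Hodges, J. L. and Lehmann, E. L. (1952), "The Use of Previous Experience in Reaching Statistical Decisions," *Annals of Mathematical Statistics*, 23, 396–407.

Ingster, Y. I. (1997), "Some Problems of Hypothesis Testing Leading to Infinitely Divisible Distributions," *Mathematical Methods of Statistics*, 6, 47–69.

Kennedy, E. H. (2023), "Towards Optimal Doubly Robust Estimation of Heterogeneous Causal Effects," *Electronic Journal of Statistics*, 17, 3008–3049.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024), "Minimax Rates for Heterogeneous Causal Effect Estimation," *Annals of Statistics*, 52, 793–816.

Korostelev, A. P. (1993), "An Asymptotically Minimax Regression Estimator in the Uniform Norm up to Exact Constant," *Theory of Probability and Its Applications*, 38, 737–743.

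Lee, S., Okui, R., and Whang, Y.-J. (2017), "Doubly Robust Uniform Confidence Band for the Conditional Average Treatment Effect Function," *Journal of Applied Econometrics*, 32, 1207–1225.

Leonov, S. L. (1997), "On the Solution of an Optimal Recovery Problem and Its Applications in Nonparametric Regression," *Mathematical Methods of Statistics*, 6, 476–490.

— (1999), "Remarks on Extremal Problems in Nonparametric Curve Estimation," *Statistics and Probability Letters*, 43, 169–178.

Lepski, O. V. (1999), "How to Improve the Accuracy of Estimation," *Mathematical Methods of Statistics*, 8, 441–486.

Liu, S. and Neykov, M. (2026), "Global Minimax Rates for Heterogeneous Treatment Effect Estimation," arXiv:2610.37496.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

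Tan, Z. (2007), "Comment: Understanding OR, PS and DR," *Statistical Science*, 22, 560–568.

Tsybakov, A. B. (1998), "Pointwise and Sup-Norm Sharp Adaptive Estimation of Functions on the Sobolev Classes," *Annals of Statistics*, 26, 2420–2469.

Wang, L., Rotnitzky, A., and Lin, X. (2010), "Nonparametric Regression with Missing Outcomes Using Weighted Kernel Estimating Equations," *Journal of the American Statistical Association*, 105, 1135–1146.

Zhou, Y. (2026), "Black-Box Assisted Regression: Phase Transitions and Minimax Optimality," arXiv:2606.25743.

## Appendix

Write $k=\sqrt\kappa$, and abbreviate "with probability tending to one" to w.h.p. We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6): if $E\,M^{2tX_n}=M^{t^2+o(1)}$ for every fixed real $t$, then
$$\Pr(X_n>x)=M^{-x^2+o(1)}\quad\text{for each fixed }x\ge0. \tag{A.1}$$
If the hypothesis holds uniformly over a family, so does the conclusion, by applying it to a worst member for each $n$.

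### A.1 Preliminary Results

**LEMMA 1** *Consider a regular sequence.*

*(a) The estimates in Step 1 are uniformly consistent on $J$. Under the outcome model, $\sup_J|\hat v_{12}|=O_p(\psi_n)$.*

*(b) Let $T=T_1+T_2$, or let $T=T_1$ if the outcome model holds, and put $\xi=T-\theta(Z)$. Uniformly over $z\in J$ and $g=(z',h)\in\mathcal G$ with $h/h_n$ in a fixed compact subset of $(0,\infty)$,*
$$\Big|S_{z,h}(\hat T)-\theta(z)-\frac{\sum_iK_g(Z_i)\xi_i}{nhf(z')}\Big|\le(1-q)Lh^s+o_p(\psi_n).$$

*Proof.* By Bernstein's inequality, the number of $Z_i$ in an interval $I$ of length $O(h_n)$ is $n\int_If+o_p(nh_n)$, uniformly in $I$. For $h_n/\lambda\le x=O(\lambda h_n)$, intervals of length $x$ contain $O_p(nx)$ points, uniformly in their position. Let $\xi$ be any bounded variable with $E(\xi|Z)=0$. Given the design, intervals define at most $n^2$ nonempty index sets, so Hoeffding's inequality gives
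$$\max_{|I|\le x}\Big|\sum_{Z_i\in I}\xi_i\Big|=O_p\{(nx\log n)^{1/2}\}. \tag{A.2}$$
Note that $(nh_n\log n)^{1/2}=nh_n\psi_n$. The consistency in (a) now follows from II), III) and the equicontinuity of bounded functions in $\Sigma(s,L)$. Under the outcome model, $T_2$ and $T_1T_2$ have conditional mean zero, so (A.2) gives the rate for $\hat v_{12}$.

For (b), the interval counts show that $\{nhf(z)\}^{-1}\sum_iG(t_i)I(|t_i|\le t_0)$ converges to $\int_{-t_0}^{t_0}G$, uniformly over $z$, $h$ and any bounded equicontinuous family of functions $G$. Applying (1) to multiples of polynomials gives $\int t^mK=I(m=0)$ for $m\le\ell$. Hence the coefficients of $p$ are uniformly $o_p(1)$, and $\sum|\omega_i|=O_p(1)$. Replacing $\hat T$ by $T$ therefore costs $o_p(\psi_n)$.

The weights reproduce the Taylor polynomial of $\theta$ at $z$. The remainder at $z+ht$ is $Lh^sG(t)$, where $G\in\Sigma(s,1)$ vanishes at zero together with its first $\ell$ derivatives. Such functions form a bounded equicontinuous family on $[-t_0,t_0]$. By (1), the bias is at most $\{1-q+o_p(1)\}Lh^s$.

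The kernel $K$ has bounded variation. By summation by parts and (A.2) with $x=h_n/\lambda$, moving $z$ to $z'$ changes $\sum K(t_i)\xi_i$ by $o_p(nh_n\psi_n)$. The truncated polynomial has total variation $o_p(1)$, so its contribution is also $o_p(nh_n\psi_n)$. Finally, $\sum K_g(Z_i)\xi_i=O_p(nh_n\psi_n)$, so $\hat f(z)$ may be replaced by $f(z')$. ∎

If $h=\{1+o(1)\}H(v,z)h_n$, then (1) gives
$$Lh^s\sim\Gamma(v,z)\psi_n,\qquad \frac{N_g}{nhf(z')}\sim q\,\Gamma(v,z)\psi_nv^{-1/2}. \tag{A.3}$$
The grid has $M^{1+o(1)}$ points. Bernstein's inequality and a union bound show that
$$\max_g\frac{|\sum_iK_g(Z_i)\xi_i|}{N_g\,\mathrm{var}(T|Z=z_g)^{1/2}}\le1+o_p(1).$$
Together with Lemma 1 and (A.3), this yields, uniformly on $J$,
$$|\hat\theta_A-\theta|\le\{A+o_p(1)\}\psi_n,\quad\text{and, under the outcome model,}\quad|\hat\theta_B-\theta|\le\{B+o_p(1)\}\psi_n. \tag{A.4}$$

**LEMMA 2** *For every $u$ and all $\sigma_1,\sigma_2>0$, the values of $\sigma_1x_1+\sigma_2x_2$ on $F(u)$ lie in an interval of length $(1+2\varepsilon)D_\kappa$.*

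*Proof.* Take $x,x'\in F(u)$, and put $y=x-x'$, $\rho=|u-x_2|$ and $\rho'=|u-x_2'|$. Then $|y_2|\le\rho+\rho'$. Convexity and monotonicity of $w_\kappa$ give
$$|y|\le w_\kappa(\rho)+w_\kappa(\rho')+2\varepsilon\le1+w_\kappa(\rho+\rho')+2\varepsilon\le(1+2\varepsilon)\{1+w_\kappa(|y_2|)\}.$$
Since $w_\kappa$ is nonincreasing, $y/(1+2\varepsilon)$ is feasible in (2). ∎

### A.2 Proof of Theorem 1

Put $\vartheta=\varepsilon^2/8$, so that the screening threshold is $k+2\vartheta$. Define the standardized bias and noise
$$\rho_g=\frac{nE(K_gT_2)}{N_g\sigma_2},\qquad e_{1g}=\frac{\sum_iK_g(Z_i)\{T_{1i}-\theta(Z_i)\}-nE\{K_g(T_1-\theta)\}}{N_g\sigma_1},\qquad e_{2g}=\frac{\sum_iK_g(Z_i)T_{2i}}{N_g\sigma_2}-\rho_g,$$
with the $\sigma_j$ evaluated at $z_g$. Let $e_g=(e_{1g},e_{2g})$ and $u_g=\rho_g+e_{2g}$. Because $\xi=T_1+T_2-\theta(Z)$ has conditional mean zero,
$$\sum_iK_g(Z_i)\xi_i=N_g(\sigma_1e_{1g}+\sigma_2e_{2g}). \tag{A.5}$$
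By II) and Lemma 1(a), uniformly over $\mathcal G$,
$$\hat u_g=\{1+o_p(1)\}u_g+o_p(1). \tag{A.6}$$
Thus w.h.p., for all $g$, the inequality $|u_g|>k+3\vartheta$ implies $|\hat u_g|>k+2\vartheta$, which implies $|u_g|>k+\vartheta$.

*The test.* Split $\mathcal G$ into $O(\lambda^4)$ layers, each consisting of points with disjoint kernel windows. Suppose for now that the sample size is Poisson with mean $n$, and keep the same centering and scaling. Then the $u_g$ within a layer are independent. With $X=2t(\log M)K_gT_2/(N_g\sigma_2)$, which tends to zero uniformly,
$$\log E\,M^{2te_{2g}}=nE(e^X-1-X)=\{t^2+o(1)\}\log M .$$
So (A.1) applies uniformly to $\pm e_{2g}$. The probability of an event at sample size $n$ is at most $e\sqrt n$ times its probability under Poisson sampling. Bounds that are smaller than every power of $n$ therefore transfer to the actual sample, and they survive a union over blocks and layers.

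Under the outcome model, $\rho_g=0$. A block contains at most $M^{\kappa+o(1)}$ points, so its expected number of points with $|u_g|>k+\vartheta$ is at most $M^{-\vartheta^2/2}$. The probability that a given layer of it has $\lambda$ or more such points is at most $M^{-\lambda\vartheta^2/2}$. Hence w.h.p. every block has $O(\lambda^5)<\exp(\sqrt\lambda)$ exceedances. In view of Lemma 1(a),
$$\text{under the outcome model, w.h.p. every }z\in J\text{ is accepted.} \tag{A.7}$$

Now consider any regular sequence. Let $\mathcal R$ consist of 1 and the multiples of $\vartheta$ in $[0,1]$. Call a block *heavy* if, for some $\rho\in\mathcal R$, more than
$$M^{(k+3\vartheta-\rho)_+^2+\vartheta}$$
of its points have $|\rho_g|\ge\rho$. This property is nonrandom. By (A.1), each such point has $|u_g|>k+3\vartheta$ with probability at least $M^{-(k+3\vartheta-\rho)_+^2-o(1)}$. Some layer of a heavy block therefore has expected count at least $M^{\vartheta/2}$. By Chernoff's inequality, its count exceeds $M^{\vartheta/2}/2$ except with probability $\exp(-M^{\vartheta/2}/8)$. Thus w.h.p. all heavy blocks are rejected.

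*The noise at accepted points.* By Lemma 1(a) and III), there is a nonrandom $\eta_n\to0$ such that w.h.p. $|v_{12}(z')|\le\eta_n$ for every accepted $z$. Let $\mathcal G_0$ consist of the points outside heavy blocks that have $|v_{12}(z_g)|\le\eta_n$. For $g\in\mathcal G_0$, every unit projection of $e_g$ has variance at most $\{1+o(1)\}/(2\log M)$. Bernstein's inequality, applied in finitely many directions, gives
$$\Pr(|e_g|>x)\le M^{-x^2+o(1)}\quad\text{for fixed }x>0 .$$
There are at most $2M^{1-\kappa}$ blocks. So for $\rho\in\mathcal R$, at most $2M^{1-\kappa+(k+3\vartheta-\rho)_+^2+\vartheta}$ points of $\mathcal G_0$ have $|\rho_g|\ge\rho$. By a union bound, w.h.p. all of them satisfy
$$|e_g|\le\{1-\kappa+(k+3\vartheta-\rho)_+^2+2\vartheta\}^{1/2}\le w_\kappa(\rho)+3\vartheta+\sqrt{2\vartheta}.$$

For each $g$, take the largest $\rho\in\mathcal R$ with $\rho\le|\rho_g|$. Since $w_\kappa$ is 1-Lipschitz and constant on $[1,\infty)$, we have $w_\kappa(\rho)\le w_\kappa(|\rho_g|)+\vartheta$. The same two properties, (A.6) and the boundedness of $e_g$ give $w_\kappa(|\hat u_g-e_{2g}|)=w_\kappa(|\rho_g|)+o_p(1)$ uniformly on $\mathcal G_0$. Because $5\vartheta+\sqrt{2\vartheta}<\varepsilon$, w.h.p.
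$$e_g\in F(\hat u_g)\quad\text{for all }g\in\mathcal G_0 .$$

Lemma 2 now shows that $\hat m(z)$ is within $(1+2\varepsilon)\hat V_\kappa^{1/2}$ of $\hat\sigma_1e_{1g}+\hat\sigma_2e_{2g}$ at every accepted $z$. Combine this with Lemma 1(b), (A.3) and (A.5). Uniformly over accepted points,
$$|\hat\theta_C-\theta|\le\{1-q+q(1+2\varepsilon)+o_p(1)\}C_\kappa\psi_n\le\{1+2\varepsilon+o_p(1)\}C_\kappa\psi_n. \tag{A.8}$$

*Clipping.* At accepted points, $V_\kappa\le v_1+v_2=W+o_p(1)$, and so $C_\kappa\le A+o_p(1)$. The clipping radius is therefore $t=\psi_n\{A+d-C_\kappa+o_p(1)\}$. Since $|\hat\theta-\hat\theta_C|\le t$, (A.8) proves the first assertion at accepted points. At the other points it follows from (A.4).

For the second assertion, use (A.7) and the inequality
$$|\hat\theta-\theta|\le\max(|\hat\theta_B-\theta|,\ |\hat\theta_C-\theta|-t).$$
This is immediate if no clipping occurs. If $\hat\theta=\hat\theta_C+t<\hat\theta_B$, then $\hat\theta-\theta<\hat\theta_B-\theta$ and $\theta-\hat\theta=\theta-\hat\theta_C-t$. The remaining case is symmetric. Substituting (A.4) and (A.8) completes the proof. ∎

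### A.3 A Geometric Lemma

The next lemma shows that the third inequality in (4) needs a separate proof only when the maximizer in (2) has a large second coordinate.

**LEMMA 3** *Suppose that $v_{12}=0$ and that a maximizer in (2) has $x_2\le k/2$. Then $2C_\kappa\le A+B$.*

*Proof.* Both coordinates of a maximizer are nonnegative. Put $\rho=x_2$ and $\sigma=W^{1/2}$. It suffices to show that $V_\kappa\le\sigma_1\sigma$, because then $C_\kappa\le(AB)^{1/2}$. If $\rho=0$, then $V_\kappa=\sigma_1^2$ and we are done.

Otherwise $\rho$ is an interior maximizer on $(0,k)$ of $\sigma_2\rho+\sigma_1G(\rho)$, where $w=w_\kappa$ and
$$G^2=(1+w)^2-\rho^2=2(1+w-k\rho).$$
On this interval $w'=-(k-\rho)/w$ and $w''=(1-\kappa)/w^3$. Also $w\le1$ and $G\le2$, and at the maximizer $k/2\le|w'|\le k$. Differentiation gives
$$GG'=w'-k,\qquad GG''+G'^2=w''.$$

Let $\tau=\sigma_2/\sigma_1$. The first-order condition is $\tau=-G'=(k+|w'|)/G$, so $3k/4\le\tau\le2k/G$. The second-order condition $G''\le0$ gives $\tau^2\ge w''\ge1-\kappa$. Hence $\tau^2\ge\max(9\kappa/16,\,1-\kappa)\ge9/25$, and $\sigma_1/\sigma\le5/\sqrt{34}<8/9$.

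Next, $w\ge k-\rho\ge\rho$ and $\rho\le1/2$, so $\rho/(1+w)\le1/3$. It follows that
$$D_\kappa=\sigma_1(\tau\rho+G)\le\sigma_1\frac{2k\rho+G^2}{G}=\frac{2\sigma_1(1+w)}G\le\frac{6\sigma_1}{\sqrt8}.$$
Therefore $V_\kappa\le9\sigma_1^2/8\le\sigma_1\sigma$. ∎

### A.4 Proof of Theorem 2

*Sufficiency.* Use Section 3 with $\hat\delta=\delta_0$, $\hat\pi=\pi_0$ and $d=a-A$. This estimator has reach $\kappa$. Every sequence in $\mathcal S$ is regular, and its moment functions converge uniformly to those of $P_0$. Theorem 1 with a small tolerance gives (3), because $\max(B,2C_\kappa-a)\le b$.

*Necessity.* By continuity, we may suppose that (4) fails at an interior point $z_0$ of $J$. Below, $\sigma_1$ and $\sigma_2$ are evaluated at $z_0$. Fix $x_1>0$, $x_2\ge0$ and $w\in(0,1)$ with $|x|<1+w$; they will be chosen at the end. Put
$$v=(\sigma_1x_1+\sigma_2x_2)^2/4,\qquad \beta=\frac{\sigma_1x_1}{2\sqrt v},\qquad h=H(v,z_0)h_n,\qquad \nu=M^{w^2-1}.$$

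*The curves.* Let $\iota(z)=z_0+\mathrm{sign}(z-z_0)(|z-z_0|-2/\lambda)_+$. Define $\theta_*$ by $\theta_*^{(\ell)}=\theta_0^{(\ell)}\circ\iota$, with the same lower-order derivatives at $z_0$ as $\theta_0$. Then $\theta_*\to\theta_0$ uniformly, and $\theta_*^{(\ell)}$ is constant on $I_n=[z_0-2/\lambda,\,z_0+2/\lambda]$.

Place $M^{1+o(1)}$ points $z_j$, spaced $\lambda h_n$ apart, within $1/(2\lambda)$ of $z_0$. Let $\varphi_j(z)=Lh^s\varphi\{(z-z_j)/h\}$, and call $[z_j-t_0h,\,z_j+t_0h]$ the $j$th *cell*. For large $n$,
$$\theta_*+\sum_jc_j\varphi_j\in\Sigma(s,L)\quad\text{whenever all }|c_j|\le1 .$$
To check the Hölder inequality at two points, note that $\varphi_j^{(\ell)}=O(h_n^{s-\ell})$, and consider three cases.

1. If both points lie in $I_n$, then either at most one bump is involved or the points are at least $\lambda h_n/2$ apart.
2. If one lies in a cell and the other outside $I_n$, then $\iota$ shortens their distance by at least $1/\lambda$. This leaves a slack of at least $L(s-\ell)/\lambda$, which dominates $h_n^{s-\ell}$.
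3. If neither lies in a cell, it suffices that $\iota$ is 1-Lipschitz.

*The laws.* For uniformly small functions $m$ and $r$ of $z$, multiply the conditional densities of $U$ given $Z$, and of $Y$ given $(Z,U)$, under $P_0$ by
$$1+m\,\frac{\delta_0-\theta_0}{v_1}\qquad\text{and}\qquad1+r\,\frac{Y-\delta_0}{\pi_0\,v_2^m},$$
respectively. Here $v_2^m=v_2+O(\sup|m|)$ is the conditional mean of $\mathrm{var}_0(Y|Z,U)/\pi_0$ given $Z$ after the first change. Keep $f$, $\pi_0$ and MAR. The new curve is exactly $\theta_0+m+r$, and $E(Y|Z,U)=\delta_0$ if $r=0$. With $T_2=R(Y-\delta_0)/\pi_0$, the likelihood ratio for one observation is
$$\{1+m(\delta_0-\theta_0)/v_1\}\{1+rT_2/v_2^m\}.$$

Let $m_*=\theta_*-\theta_0$. Outside the cells take $(m,r)=(m_*,0)$. Give each cell one of three states:

| State | $m$ | $r$ | Curve on the cell |
|---|---|---|---|
| 0 | $m_*-\varphi_j$ | $0$ | $\theta_*-\varphi_j$ |
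| 1 | $m_*+(2\beta-1)\varphi_j$ | $0$ | $\theta_*+(2\beta-1)\varphi_j$ |
| 2 | $m_*+(2\beta-1)\varphi_j$ | $2(1-\beta)\varphi_j$ | $\theta_*+\varphi_j$ |

Every sequence of configurations belongs to $\mathcal S$. Those without state 2 belong to $\mathcal O$. States 0 and 2 differ at $z_j$ by $2\Gamma(v,z_0)\psi_n$.

*Likelihood ratios.* Condition on the design, whose law is the same in every configuration. By Bernstein's inequality, w.h.p. and uniformly in $j$,
$$\sum_i\varphi_j(Z_i)^2\sim nf(z_0)L^2h^{2s+1}\|\varphi\|_2^2=2v\log M .$$
We work on this event. Let $p_{j0},p_{j1},p_{j2}$ be the densities of the data in cell $j$ under the three states.

The ratio $p_{j2}/p_{j0}$ is a product of independent factors $1+\zeta_i$. Under state 0 the $\zeta_i$ have mean zero, and uniformly
$$\zeta_i=\varphi_j(Z_i)\{2\beta(\delta_0-\theta_0)/v_1+2(1-\beta)T_2/v_2+o(1)\}.$$
The two leading terms are conditionally orthogonal under $P_0$. So the variances sum to $\{|x|^2+o(1)\}\,2\log M$. For $p_{j2}/p_{j1}$ under state 1, only the second term is present, and the sum is $\{x_2^2+o(1)\}\,2\log M$. Taylor expansion gives, for each fixed real $\alpha$ and uniformly in $j$,
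$$E_{j0}(p_{j2}/p_{j0})^\alpha=M^{\alpha(\alpha-1)|x|^2+o(1)},\qquad E_{j1}(p_{j2}/p_{j1})^\alpha=M^{\alpha(\alpha-1)x_2^2+o(1)}. \tag{A.9}$$

Define
$$o_j=\min(p_{j0}/2,\ \nu p_{j2}),\qquad \mu_j=\int o_j .$$
Write $p_{j2}/p_{j0}=M^{2|x|X_n-|x|^2}$. By (A.9), $X_n$ satisfies (A.1) under state 0. Integrate $o_j$ over $\{X_n>t\}$, where $t=|x|/(1+w)<1$. This gives
$$\mu_j\ge M^{-o(1)}\min\{M^{-t^2},\ M^{-1+w^2(1-t^2)}\}.$$
Both exponents exceed $-1$, and hence
$$\sum_j\mu_j\to\infty. \tag{A.10}$$

*Two priors and a marking.* Draw the states independently, with probabilities $(1/2,\,1/2,\,0)$ under $Q$ and $(1/2,\,1/2-\nu,\,\nu)$ under $Q'$. The resulting cell densities are
$$\bar p_j=(p_{j0}+p_{j1})/2,\qquad \bar p_j'=\bar p_j+\nu(p_{j2}-p_{j1}).$$
Under $Q$, *mark* a cell in state 0 with probability $o_j/(p_{j0}/2)$, evaluated at its data. Under $Q'$, mark a cell in state 2 with probability $o_j/(\nu p_{j2})$. Mark no other cells.

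Under both priors, the marks are independent with probabilities $\mu_j\le\nu$. By (A.10), w.h.p. some cell is marked. Given the marks, the cells remain independent. A marked cell has density $o_j/\mu_j$ under both priors. An unmarked cell has density $(\bar p_j-o_j)/(1-\mu_j)$ under $Q$ and $(\bar p'_j-o_j)/(1-\mu_j)$ under $Q'$.

Let $\Lambda=p_{j2}/p_{j1}$. We have $\bar p_j-o_j\ge p_{j1}/2$, and $(\sqrt y-\sqrt{y'})^2\le\min\{|y-y'|,\,(y-y')^2/y\}$. So for any $\alpha\in[1,2]$, the squared Hellinger distance between the two unmarked densities is at most
$$2E_{j1}\min\{\nu|\Lambda-1|,\ 2\nu^2(\Lambda-1)^2\}\le4\nu^\alpha(1+E_{j1}\Lambda^\alpha).$$

An estimator of reach $\kappa$, evaluated at one point, sees at most $M^{\kappa+o(1)}$ cells. Suppose that
$$x_2>k/2\qquad\text{and}\qquad w<w_\kappa(x_2), \tag{A.11}$$
and take $\alpha=\max(1,k/x_2)$. By (A.9), the squared Hellinger distances of the cells seen sum to at most
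$$M^{\kappa-\alpha(1-w^2)+\alpha(\alpha-1)x_2^2+o(1)}=M^{\alpha\{w^2-w_\kappa(x_2)^2\}+o(1)}\to0 .$$
The observations outside the cells have the same law under both priors.

Now condition on the marks, and let $j$ be the first marked cell. It is in state 0 under $Q$ and in state 2 under $Q'$. Yet the two conditional laws of $\check\theta(z_j)$ differ by $o(1)$ in total variation, uniformly over the marks. If
$$a(z_0)+b(z_0)+2\epsilon<2\Gamma(v,z_0),$$
then for large $n$ the two error bounds in (3) confine $\check\theta(z_j)$ to disjoint intervals. Averaging over the marks and the design,
$$Q(\text{the }b\text{ bound holds})+Q'(\text{the }a\text{ bound holds})\le1+o(1). \tag{A.12}$$
Choosing a worst configuration for each $n$ gives sequences in $\mathcal O$ and $\mathcal S$. Along one of them, the failure probability has upper limit at least $1/2$.

*Choice of $x$ and $w$.* There are three cases.

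(i) Suppose that $a(z_0)<A(z_0)$. Take $x$ to be a multiple, slightly less than one, of $2(\sigma_1,\sigma_2)/W^{1/2}$, and take $w$ close to 1. Then $v$ is close to $W$. Use the prior $Q'$ in both roles, marking state 0 in the first role and state 2 in the second. This is possible because $Q'$ also gives state 0 probability $1/2$. The conditional laws given the marks now coincide, so (A.11) is not needed. We obtain (A.12) with the $a$ bound in both terms.

(ii) Suppose that $b(z_0)<B(z_0)$. Take $x_2=0$, with $x_1$ slightly below 2 and $w$ close to 1. Then $v$ is close to $v_1$, and $\beta=1$. States 1 and 2 coincide, so all configurations lie in $\mathcal O$ and $\bar p_j'=\bar p_j$. We obtain (A.12) with the $b$ bound in both terms, again without (A.11).

(iii) Suppose that the first two inequalities of (4) hold at $z_0$ and the third fails. Then $2C_\kappa>A+B$ there. By Lemma 3, a maximizer $x^*$ in (2) has $x_2^*>k/2$. Let $x$ be $x^*$ multiplied by a constant slightly less than one, with $x_1$ increased slightly if it is zero. We can arrange that $x_2>k/2$, that $|x|<1+w_\kappa(x_2)$, and that $v$ is as close to $V_\kappa$ as we wish. Moreover $w_\kappa(x_2)>0$: this is clear if $\kappa<1$, and if $\kappa=1$ then $x_2<x_2^*\le1$. So some $w\in(0,1)$ satisfies both $|x|<1+w$ and (A.11), and (A.12) applies. ∎

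### A.5 Proofs of the Corollaries

For $\kappa=1$, the feasible set in (2) is $\{x_1^2\le4(1-|x_2|)\}$. Hence
$$D_1=\max_{0\le t\le1}\{\sigma_2(1-t^2)+2\sigma_1t\}.$$
This equals $W/\sigma_2$ if $\sigma_1\le\sigma_2$, and $2\sigma_1$ otherwise, which gives the formula for $C_1$. By Theorem 2, $(A,B)$ is attainable exactly when $2C_1\le A+B$ on $J$. The inequality always holds where $\gamma\ge1/2$. Where $\gamma\le1/2$, it reads
$$\Phi(\gamma)=1+\gamma^{q/2}-2\{4(1-\gamma)\}^{-q/2}\ge0 .$$
The function $\Phi$ is concave on $[0,1/2]$, with $\Phi(0)=1-2^{1-q}<0$ and $\Phi(1/2)>0$. So it has exactly one root, and it is nonnegative precisely from that root onward. At $\gamma=0.073$ we have $4(1-\gamma)\sqrt\gamma>1$. Since $1+\gamma^{q/2}\ge2\gamma^{q/4}$, it follows that $\Phi(0.073)>0$ for every $q$. Concavity also gives $\Phi\ge\Phi(0)$, that is, $2C_1-B\le2^{1-q}A$. As $1-q=1/(2s+1)$, Corollary 1 follows.

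The feasible set in (2) contains the disc of radius $1+\sqrt{1-\kappa}$ and lies in the disc of radius 2. This gives the lower bound on $C_\kappa$ and shows that $C_0=A$. Equality $D_\kappa=2W^{1/2}$ requires $x=2(\sigma_1,\sigma_2)/W^{1/2}$ to be feasible. For $\kappa>0$ it is not, because $w_\kappa(\rho)<1$ for $\rho>0$. Thus $C_\kappa<A$. Finally, by Theorem 2 the smallest $b$ compatible with $a=A$ is $\max(B,2C_\kappa-A)$, and $B<A$. This proves Corollary 2. ∎
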